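# Separability and the Limits of Constant-Gain Consensus Tracking for Switched High-Order Nonlinear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work determines when the nested control law of separation-based consensus designs can be run with positive constant gains. Each follower is a chain of integrators whose couplings switch arbitrarily in sectors around odd increasing homeomorphisms. We give a necessary and sufficient condition for suitable gains to exist on every leader-rooted graph and for every sector width.

For a leader at rest, no drift, and chains of at least three integrators with a common coupling $F$, global asymptotic consensus is possible in this sense exactly when $F$ *or its inverse* is separable up to a bounded factor. For odd powers, local asymptotic consensus is possible exactly when the powers are non-increasing along each chain. Global ultimate boundedness, under bounded drifts and leader speed, is possible exactly when they are non-decreasing. Necessity rests on an oscillation lemma: if two adjacent integrators lack time-scale separation at a single amplitude, then switching in a sufficiently wide sector prevents convergence.

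## I. Introduction

Chains of odd power integrators have an uncontrollable linearization as soon as one power exceeds one, so they require special designs. The adding-one-power-integrator technique of Lin and Qian [2] gives smooth stabilizers when the powers are non-increasing along the chain. This ordering can be dropped by using non-Lipschitz feedback [3], or by using state-dependent gains and asking only for practical tracking [4].

Lv, Yu, Cao and Baldi [1] treated switched multi-agent systems of this type. They introduced *separable functions*, showed that odd powers are separable, and obtained nested laws $v_{f,k}=-\varsigma_{f,k}s_{f,k}$ with simpler adaptive gains $\varsigma_{f,k}$. The simplest law of this form has constant gains, and separability makes sense for functions other than powers. This suggests the question studied here: *for which couplings do constant gains suffice under arbitrary switching, and is separability the property that decides it?*

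The closest results known to us concern a single unswitched system. Zhu and Qian [5] characterize asymptotic stability for a class of systems with strictly decreasing degrees of homogeneity. Bebiya and Maistruk [6] study linear stabilization of a third-order chain with non-increasing powers. Both take the ordering as a hypothesis. On the negative side, saturated linear feedback cannot globally stabilize three or more linear integrators [7], [8]. We know of no characterization for general couplings, and of no proof that the ordering in [2] is necessary for nested laws under switching.

The contribution of this work is to answer the question for nested laws with positive gains, heterogeneous chains of any length, and bounded drifts. One family of scalar inequalities is shown to be sufficient on every leader-rooted graph. With a different constant, it is necessary on acyclic graphs once the uncertainty level is at least $100$ times the chain length (Theorem 1). This gives an exact condition for solvability at all uncertainty levels (Theorem 2), which we evaluate for a common coupling (Theorem 3) and for odd powers (Theorem 4).

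*Notations:* $\|\cdot\|$ is the maximum norm and $\mathbf 1$ is the vector of ones. A *coupling* is an odd increasing homeomorphism of $\mathbb R$. For a coupling $F$ and $H>0$, put $F^{[H]}(\xi)=HF(H\xi)$, so that $(F^{[H]})^{[L]}=F^{[HL]}$. For $H\ge1$, the *sector* $\mathcal S_H(F)$ consists of the continuous functions lying pointwise between $F^{[1/H]}$ and $F^{[H]}$. The follower index $f$ is omitted when it is fixed.

## II. Problem Formulation and Preliminaries

The communication graph is directed, has no self-loops, and has nodes $0,1,\dots,N$. Node $0$ is the leader, with output $y_0=y_r$. Follower $f$ receives the outputs of the nodes in a set $\mathcal N_f$, and its dynamics are

$$
\dot x_{f,k}=\varphi_{f,k}(t)+\Phi_{f,k}(t,x_{f,k+1}),\qquad 1\le k\le n_f, \tag{1}
$$

with input $x_{f,n_f+1}=u_f$ and output $y_f=x_{f,1}$.

**Assumption 1.** Every follower can be reached from the leader along a directed path.

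**Assumption 2.** Each $\Phi_{f,k}$ is measurable in $t$, and $\Phi_{f,k}(t,\cdot)\in\mathcal S_H(F_{f,k})$ for a known coupling $F_{f,k}$ and a known *uncertainty level* $H\ge1$.

**Assumption 3.** The drifts $\varphi_{f,k}$ are measurable, $y_r$ is Lipschitz, and $|\varphi_{f,k}|\le D$, $|\dot y_r|\le D$ for some $D\ge0$.

A *solution* is a maximal Carathéodory solution for some admissible $\Phi$, $\varphi$ and $y_r$. Uniqueness is not required.

**Remark 1.** (relation to the power-chained model) For $F_{f,k}(\xi)=\xi^{r_{f,k}}$, Assumption 2 covers, along any trajectory, the terms $h^{\sigma_f(t)}_{f,k}(\overline x_{f,k})x_{f,k+1}^{r_{f,k}}$ of [1], with arbitrary asynchronous switching. Unlike [1], we take the drifts to be bounded, in order to isolate the role of the couplings.

Define $P\in\mathbb R^{N\times N}$ by $P_{fl}=1/|\mathcal N_f|$ if $l\in\mathcal N_f$, and $P_{fl}=0$ otherwise. By Assumption 1, this substochastic matrix has spectral radius less than one. Hence

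$$
\rho=\sum_{m\ge0}P^m\mathbf 1\quad\text{satisfies}\quad \rho_f\ge1,\qquad P\rho=\rho-\mathbf 1. \tag{2}
$$

### A. Technical lemmas

**Definition 1.** Following [1], $F$ is *separable* if there are constants $d\in(0,1)$ and $\overline\upsilon$ such that, for all $x,y\in\mathbb R$,

$$F(x+y)=\ell F(x)+\upsilon F(y)$$

for some $\ell\in[1-d,1+d]$ and $|\upsilon|\le\overline\upsilon$. We call a coupling *essentially separable* if its ratio to some separable coupling lies between two positive constants.

We use three *ranges* of amplitudes: all $\xi>0$, all sufficiently small $\xi>0$, and all sufficiently large $\xi$. A coupling is *doubling* on a range if $F(2\xi)\le CF(\xi)$ there for some constant $C$.

**Lemma 1.** A coupling is essentially separable if and only if it is doubling for all $\xi>0$. In that case, the comparable coupling can be chosen separable for every $d\in(0,1)$.

PROOF. See Appendix.

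Doubling is the $\Delta_2$ condition of Orlicz space theory, and separability for every $d$ is an inequality of the type used by Brezis and Lieb [9]. Lemma 1 only records the link. The main tool is the next lemma.

**Lemma 2.** Let $G_1,\dots,G_n$ be couplings and put $H_0=100n$. Suppose that $G_{k+1}(\xi)\le2G_k(\xi)$ for some $k<n$ and some $\xi>0$. Then there is $B\ge\xi$ with the following property.

Let $e:\mathbb R^n\to\mathbb R$ be continuous, with $|e(z)|\le B/(32n)$ for $\|z\|\le B$. There are $\Psi_i(t,\cdot)\in\mathcal S_{H_0}(G_i)$, switching among finitely many modes with positive dwell time, such that

$$
\dot z_i=\Psi_i(t,z_{i+1})\quad(1\le i\le n),\qquad z_{n+1}=e(z)-\sum_{i=1}^nz_i \tag{3}
$$

has a solution on $[0,\infty)$ with

$$\sup_t\|z(t)\|\le B,\qquad \limsup_{t\to\infty}\|z(t)\|\ge B/2.$$

For fixed $G_1,\dots,G_n$, the number $B$ tends to zero as $\xi\to0$.

PROOF. See Appendix.

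### B. Consensus problem

Let $X$ collect the errors $y_f-y_r$ and the states $x_{f,k}$, $2\le k\le n_f$, of all followers.

**Definition 2.** We consider three objectives, each with an associated range.

| Objective | Requirement | Range |
|---|---|---|
| (G) | For $D=0$, $X=0$ is globally asymptotically stable. | all $\xi>0$ |
| (L) | For $D=0$, $X=0$ is locally asymptotically stable. | small $\xi$ |
| (U) | For every $D$ there is $R$ such that every solution has $X$ bounded and $\limsup_{t\to\infty}\lVert X\rVert\le R$. | large $\xi$ |

## III. Constant-Gain Distributed Consensus Design

Consider the nested law of [1], with the first error normalized and with constant gains $\varsigma_{f,k}>0$:

$$
\begin{aligned}
s_{f,1}&=y_f-\frac1{|\mathcal N_f|}\sum_{l\in\mathcal N_f}y_l, & v_{f,k}&=-\varsigma_{f,k}s_{f,k},\\
s_{f,k+1}&=x_{f,k+1}-v_{f,k}, & u_f&=v_{f,n_f}.
\end{aligned} \tag{4}
$$

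**Definition 3.** An objective is *solvable* if, for every graph satisfying Assumption 1 and every $H\ge1$, some gains in (4) achieve it. The accuracy is *tunable* if, for every such graph and all $H$, $D$ and $\varepsilon>0$, some gains achieve (U) and give $\limsup_{t\to\infty}|y_f-y_r|\le\varepsilon$ for all $f$ at that value of $D$.

**Definition 4.** Let $M\ge1$. The gains of follower $f$ are *$M$-graded* on a range if, on that range,

$$
F_{f,k+1}(\varsigma_{f,k+1}\xi)\ge M\varsigma_{f,k}F_{f,k}(M\xi),\qquad 1\le k<n_f. \tag{5}
$$

The design rule is to make the gains of follower $f$ graded with $M_f=4n_f\rho_fH^2$.

### A. Design Steps

**Step 1 (normalization).** Put $\pi_{f,1}=1$ and $\pi_{f,k+1}=\varsigma_{f,k}\pi_{f,k}$. Define

$$
z_{f,1}=y_f-y_r,\qquad z_{f,k}=\frac{x_{f,k}}{\pi_{f,k}}\quad(2\le k\le n_f+1),\qquad S_{f,k}=\sum_{i\le k}z_{f,i},
$$

and $e_f=\sum_lP_{fl}z_{l,1}$. Induction gives $s_{f,k}=\pi_{f,k}(S_{f,k}-e_f)$. The closed loop therefore becomes

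$$
\dot z_{f,k}=\psi_{f,k}(t)+\Psi_{f,k}(t,z_{f,k+1}),\qquad S_{f,n_f+1}=e_f. \tag{6}
$$

Here $\Psi_{f,k}(t,\cdot)$ ranges over $\mathcal S_H(G_{f,k})$, and

$$
G_{f,k}(\xi)=\frac{F_{f,k}(\pi_{f,k+1}\xi)}{\pi_{f,k}},\qquad 
\sum_{i\le k}|\psi_{f,i}|\le D_{f,k}:=D\Big(1+\sum_{i\le k}\pi_{f,i}^{-1}\Big).
$$

Inequality (5), evaluated at $\pi_{f,k+1}\xi$, reads

$$
G_{f,k+1}(\xi)\ge G_{f,k}^{[M]}(\xi). \tag{7}
$$

**Step 2 (common Lyapunov function).** We use a weighted maximum, as is customary in small-gain theory [10]. Let $\theta_{f,k}=\rho_f-(k-1)/n_f$ and

$$V=\max_{f,\ k\le n_f}\frac{|S_{f,k}|}{\theta_{f,k}}.$$

This is a norm of $X$. By (2), $|e_f|\le(\rho_f-1)V$. Hence $|S_{f,k}|\le\theta_{f,k}V$ also holds for $k=n_f+1$.

**Step 3 (derivative estimate).** At almost every time, $\dot V$ is the derivative of any function $\pm S_{f,k}/\theta_{f,k}$ attaining the maximum. By symmetry, suppose that $S_{f,k}=\theta_{f,k}V>0$. Then

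$$z_{f,k+1}=S_{f,k+1}-S_{f,k}\le-V/n_f,\qquad |z_{f,i}|\le2\rho_fV\quad\text{for all }i.$$

Put $\xi=V/(n_fH)$. Since $2\rho_fHV\le M_f\xi$, the sector bounds give

$$
\dot S_{f,k}\le D_{f,k}-\frac{G_{f,k}(\xi)}H+H\sum_{i<k}G_{f,i}(M_f\xi).
$$

Suppose that the inequalities (7) hold at this $\xi$ with $M=M_f$. Iterating them gives $G_{f,i}(M_f\xi)\le M_f^{\,i-k}G_{f,k}(\xi)$ for $i<k$. Moreover, $H\sum_{i<k}M_f^{\,i-k}\le2H/M_f\le1/(2H)$. Thus

$$
\theta_{f,k}\dot V\le D_{f,k}-\frac1{2H}\,G_{f,k}\Big(\frac V{n_fH}\Big). \tag{8}
$$

## IV. Stability Analysis

**Theorem 1.** Consider (1) and (4) under Assumptions 1–3. Fix an objective and its range.

(a) If the gains of each follower $f$ are $4n_f\rho_fH^2$-graded, then the objective is achieved.

(b) Suppose that the graph has no directed cycle and that the objective is achieved. Then the gains of each follower with $H\ge100n_f$ are $\big(H/(100n_f)\big)^2$-graded.

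(c) For (L), part (b) remains true if each gain is a continuous positive function of $(s_{f,1},x_{f,2},\dots,x_{f,n_f})$. The conclusion then applies to the values of the gains at the origin.

**PROOF.** See Appendix.

**Remark 2.** (robustness margin) Consider a single follower of order $n\ge2$. Let $M^*$ be the supremum of the $M$ for which its gains are graded, and suppose that $M^*>4n$. The supremum of the tolerated uncertainty levels then lies between $\sqrt{M^*/(4n)}$ and $100n\sqrt{M^*}$. So (5) determines this margin up to a factor independent of both the couplings and the gains.

**Theorem 2.** An objective is solvable if and only if, for every $f$ and every $M\ge1$, there are $\kappa_1,\dots,\kappa_{n_f}>0$ such that

$$
F_{f,k+1}(\kappa_{k+1}\xi)\ge M\kappa_kF_{f,k}(\xi),\qquad1\le k<n_f, \tag{9}
$$

on the associated range. If this condition fails, there is a level $H$ at which no gains achieve the objective on any acyclic graph satisfying Assumption 1.

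**PROOF.** See Appendix.

**Theorem 3.** Suppose that each follower has a common coupling, $F_{f,k}=F_f$.

(a) An objective is solvable if and only if, for every $f$ with $n_f\ge3$, either $F_f$ or $F_f^{-1}$ is doubling on the associated range. In particular, (G) is solvable if and only if, for every such $f$, either $F_f$ or $F_f^{-1}$ is essentially separable.

(b) The accuracy is tunable if and only if $F_f^{-1}$ is doubling for large $\xi$ for every $f$ with $n_f\ge2$.

**PROOF.** See Appendix.

**Remark 3.** (design guidelines) If $F$ is doubling, the gains are chosen from the last to the first, each sufficiently small. If $F^{-1}$ is doubling, they are chosen from the first to the last, each sufficiently large. Theorem 3 shows that, for three or more integrators, these two procedures cover every solvable case.

**Theorem 4.** Let $F_{f,k}(\xi)=\xi^{r_{f,k}}$ with positive odd integers $r_{f,k}$.

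(a) (L) is solvable if and only if $r_{f,1}\ge\dots\ge r_{f,n_f}$ for every $f$.

(b) (U) is solvable if and only if $r_{f,1}\le\dots\le r_{f,n_f}$ for every $f$. In that case the accuracy is tunable.

(c) (G) is solvable if and only if $r_{f,1}=\dots=r_{f,n_f}$ for every $f$.

The conditions remain necessary if the uncertainty is restricted to $\varphi_{f,k}=0$ and $\Phi_{f,k}=h_{f,k}(t)x_{f,k+1}^{r_{f,k}}$, with each $h_{f,k}$ piecewise constant and taking at most two values.

**PROOF.** See Appendix.

**Remark 4.** (comparison with earlier designs) For one chain, sufficiency in (a) and (c) is essentially contained in [2]. The converse statements are the point here. By Theorem 1(c), the ordering in (a) stays necessary for continuous positive state-dependent gains, which is the form of the smooth laws of [2]. The powers $(3,5)$, $(3,7)$ and $(5,9)$ simulated in [1] satisfy (b) and violate (a).

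## V. Analytical Examples

**Example 1.** Theorem 3 gives the following for a common coupling and $n_f\ge3$.

| $F(\xi)$, $\xi>0$ | Essentially separable | (L), (U) solvable | (G) solvable | Tunable accuracy |
|---|---|---|---|---|
| $\xi^r$ | $F$ and $F^{-1}$ | yes | yes | yes |
| $\sinh\xi$ | $F^{-1}$ only | yes | yes | yes |
| $\operatorname{arsinh}\xi$ | $F$ only | yes | yes | no |
| $e^{-1/\xi}\ln(2+\xi)$ | neither | yes | no | no |

The last coupling combines a soft dead zone with a soft saturation. It satisfies $F(2\xi)/F(\xi)\to\infty$ as $\xi\to0$, and $F(K\xi)/F(\xi)\to1$ as $\xi\to\infty$ for every $K>0$. Thus only $F^{-1}$ is doubling near zero, and only $F$ is doubling near infinity.

**Example 2.** For two power integrators, the obstruction is due entirely to switching, and arbitrarily small switching produces it. Take one follower and $D=0$, and let only the first coefficient vary:

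$$\dot z_1=hc_1z_2^{r_1},\qquad\dot z_2=-c_2(z_1+z_2)^{r_2}.$$

Here $c_1,c_2>0$ are determined by the gains. For constant $h$, the function

$$E=\frac{c_2z_1^{r_2+1}}{r_2+1}+\frac{hc_1z_2^{r_1+1}}{r_1+1}$$

satisfies $\dot E=-hc_1c_2z_2^{r_1}[(z_1+z_2)^{r_2}-z_1^{r_2}]\le0$. LaSalle's principle gives global asymptotic stability for all odd powers and all positive gains.

Now let $h=\underline h$ when $z_1z_2<0$, and $h=\overline h>\underline h$ when $z_1z_2>0$. Substitute $z_1=\lambda^{r_1+1}\zeta_1$ and $z_2=\lambda^{r_2+1}\zeta_2$, and rescale time. This gives

$$\zeta_1'=hc_1\zeta_2^{r_1},\qquad\zeta_2'=-c_2(\zeta_1+\nu\zeta_2)^{r_2},\qquad\nu=\lambda^{r_2-r_1}.$$

For $\nu=0$, $E$ is conserved between switches, so a half turn multiplies $|\zeta_1|$ by $(\overline h/\underline h)^{1/(r_2+1)}>1$. The axis crossings are transversal, so the expansion persists for small $\nu$. Hence the origin is unstable if $r_1<r_2$, and some solutions are unbounded if $r_1>r_2$.

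## VI. Conclusions

We characterized the couplings for which nested laws with positive constant gains achieve consensus tracking at every uncertainty level. For a common coupling and at least three integrators, global asymptotic consensus is decided by essential separability of the coupling or its inverse, while tunable accuracy depends on the inverse alone. For odd powers, local convergence and global ultimate boundedness require opposite orderings. We have not treated gains of mixed sign, necessity on a prescribed graph with cycles, or necessity at small uncertainty levels beyond Example 2.

## Appendix

**Proof of Lemma 1.** Taking $x=y$ in Definition 1 shows that a separable coupling is doubling. Doubling is preserved by factors bounded above and below.

Conversely, suppose that $F(2\xi)\le CF(\xi)$ for $\xi>0$, and put $\widetilde F(\xi)=\int_0^1F(t\xi)\,dt$. This is a coupling, and for $\xi>0$,

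$$\frac{F(\xi)}{2C}\le\frac{F(\xi/2)}2\le\widetilde F(\xi)\le F(\xi).$$

Also $\xi\widetilde F'=F-\widetilde F\le2C\widetilde F$, so $\widetilde F(t\xi)\le t^{2C}\widetilde F(\xi)$ for $t\ge1$.

Given $d$, choose $\eta\in(0,1)$ with $(1\pm\eta)^{2C}\in[1-d,1+d]$. If $|y|\le\eta|x|$ and $x\ne0$, take $\ell=\widetilde F(x+y)/\widetilde F(x)$ and $\upsilon=0$. Otherwise take $\ell=1$ and use

$$|\widetilde F(x+y)-\widetilde F(x)|\le2(1+1/\eta)^{2C}|\widetilde F(y)|.\qquad\blacksquare$$

**Proof of Lemma 2.** We first find amplitudes at which an initial part of the chain has a common frequency, in the spirit of harmonic balance. We then drive that part around the sign cycle familiar from cyclic negative feedback systems [11]. The remaining integrators are confined to thin bands, by an argument similar to that for nested saturations [12].

*Part 1: choice of amplitudes.* We construct $q\in\{3,\dots,n+1\}$, $p\le q-2$, $\omega>0$ and positive numbers $b_1,\dots,b_q$, with $B:=b_q\ge\xi$, such that

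$$
G_i(b_{i+1})=\omega b_i\ \text{ and }\ b_i\le B\quad(i<q),\qquad b_p=B/2, \tag{10}
$$

and, if $q\le n$,

$$
G_q(B)\ge\omega B,\qquad G_{i+1}(B)\ge2G_i(B)\quad(q\le i<n). \tag{11}
$$

For $a,\omega>0$, set $b_{q-1}=a$ and $b_i=G_i(b_{i+1})/\omega$ for $i=q-2,\dots,1$. Define

$$m_q(a,\omega)=\max_{i\le q-2}b_i.$$

This function is continuous and decreasing in $\omega$. For fixed $\omega$, it tends to zero as $a\to0$. Call $(q,a)$ *critical* if

$$2m_q\big(a,G_{q-1}(a)/a\big)\ge a.$$

If $G_{i+1}(a)\le2G_i(a)$, then $(i+2,a)$ is critical, because $b_i=aG_i(a)/G_{i+1}(a)\ge a/2$. In particular, $(k+2,\xi)$ is critical.

Let $(q,a)$ be critical. The function

$$B\longmapsto2m_q\big(a,G_{q-1}(B)/a\big)-B \tag{12}$$

is continuous and strictly decreasing, is nonnegative at $B=a$, and tends to $-\infty$. Let $B=B_q(a)\ge a$ be its zero, and put $\omega=G_{q-1}(B)/a$ and $b_q=B$. Then (10) holds for some $p\le q-2$.

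If (11) fails, one of two situations occurs.

*Situation 1:* $G_q(B)<\omega B$. Then

$$m_{q+1}\big(B,G_q(B)/B\big)\ge m_{q+1}(B,\omega)=\max_{i\le q-1}b_i\ge B/2,$$

so $(q+1,B)$ is critical.

*Situation 2:* $G_{i+1}(B)<2G_i(B)$ for some $i\ge q$. Then $(i+2,B)$ is critical.

In either situation, repeat the construction from the new critical pair. The index strictly increases and cannot exceed $n+1$, so the process ends with both (10) and (11) satisfied.

To check that $B\to0$ with $\xi$, fix $B_0>0$. For $a\le G_{q-1}(B_0)$, the value of (12) at $B_0$ is at most $2m_q(a,1)-B_0$. This is negative for small $a$, so $B_q(a)\to0$ as $a\to0$. The final $B$ is obtained from $\xi$ by composing fewer than $n$ of these maps.

*Part 2: the modes.* Put $b_i=B$ for $q<i\le n+1$. For $\gamma\in[G_i(b_{i+1})/H_0,\ H_0G_i(b_{i+1})]$, let $\Psi_{i,\gamma}$ be the odd function given by

$$\Psi_{i,\gamma}(w)=\operatorname{median}\big\{G_i^{[1/H_0]}(w),\ \gamma,\ G_i^{[H_0]}(w)\big\},\qquad w\ge0.$$

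It belongs to $\mathcal S_{H_0}(G_i)$, and

$$
\begin{aligned}
|\Psi_{i,\gamma}(w)|&\le\gamma&&\text{if }|w|\le H_0b_{i+1},\\
\Psi_{i,\gamma}(w)&=\gamma\operatorname{sgn}w&&\text{if }b_{i+1}/H_0\le|w|\le H_0b_{i+1}.
\end{aligned} \tag{13}
$$

An integrator $i<q$ is either *active*, with $\gamma=\omega b_i$, or *idle*, with $\gamma=\omega b_i/H_0$. An integrator $i\ge q$ always uses $\gamma_i=2G_i(B)$. By (11) and induction,

$$
\gamma_i\ge2\omega B+\sum_{l=q}^{i-1}\gamma_l,\qquad q\le i\le n. \tag{14}
$$

*Part 3: the switching signal.* Put $A_p=b_p$, and $A_i=b_i/(16n)$ for the other $i<q$. These other $A_i$ sum to less than $B/16$. Write $S_i=z_1+\dots+z_i$ and $\eta=B/(32n)$. Start from

$$z_i=A_i\quad(i<q),\qquad S_i=0\quad(q\le i\le n).$$

The signal consists of *sweeps* with alternating signs $\tau=-1,+1,-1,\dots$. Each sweep consists of the *moves* $i=q-1,q-2,\dots,1$, in that order. During move $i$, integrator $i$ is active and the others below $q$ are idle. The move ends when $z_i=\tau A_i$. Each mode is continuous, so Peano's theorem provides a solution during each move, and any such solution may be used.

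Let $\mathcal R$ be the bounded open set defined by

$$|z_i|<\tfrac32A_i\quad(i<q),\qquad|S_i|<(n+2-i)\eta\quad(q\le i\le n).$$

On its closure, $|S_{q-1}|\le27B/32$, and $|S_i|\le B/32$ for $q\le i\le n$. Hence $\|z\|\le B$ there. It follows that $|S_{n+1}|=|e(z)|\le\eta$ and $|z_{n+1}|\le B$. In particular, the first line of (13) applies to every integrator.

Put $T_i=5A_i/(2\omega b_i)$, so that $\sum_{i<q}T_i<3/\omega$. Suppose that there is a first time $t^*$ at which $z$ reaches $\partial\mathcal R$ or some move $i$ has lasted for time $T_i$. The following facts hold on $[0,t^*]$.

(i) An idle period of integrator $i$ contains at most one move of each other integrator. During such a period, $z_i$ therefore changes by less than $3b_i/H_0<A_i/2$. So an idle $z_i$ stays within less than $A_i/2$ of its last target, or of its initial value.

(ii) During a move $i\le q-2$, the state $z_{i+1}$ is idle with last target $\tau A_{i+1}$. Hence

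$$\tau z_{i+1}>A_{i+1}/2\ge b_{i+1}/H_0.$$

(iii) During move $q-1$, the state $z_p$ is idle and has not yet moved in this sweep, because $p\le q-2$. Hence $-\tau z_p>B/4$, and

$$\tau z_q=\tau S_q-\tau S_{q-1}\ge-\frac B{32}+\frac B4-\frac{3B}{32}=\frac B8\ge\frac{b_q}{H_0}.$$

By (ii), (iii) and (13), the active state satisfies $\dot z_i=\tau\omega b_i$. By (i), its initial distance to the target lies strictly between $\frac32A_i$ and $\frac52A_i$. Thus the move ends before its duration reaches $T_i$, and every completed move lasts at least $3/(32n\omega)$. Also $|z_i|<\frac32A_i$ on $[0,t^*]$ for all $i<q$.

The only remaining possibility is $|S_i(t^*)|=(n+2-i)\eta$ for some $i$ with $q\le i\le n$. By symmetry, take $S_i(t^*)>0$. Then $z_{i+1}=S_{i+1}-S_i\le-\eta\le-B/H_0$, so $\dot z_i=-\gamma_i$. Furthermore,

$$\sum_{l<q}|\dot z_l|\le\omega B+\frac{n\omega B}{H_0}<2\omega B.$$

By (14), the left derivative of $S_i$ at $t^*$ is negative. This is impossible at a first hitting time.

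Hence $t^*$ does not exist. The solution stays in $\mathcal R$ for all $t\ge0$ and completes infinitely many sweeps, with positive dwell time. In each sweep, $|z_p|$ reaches $B/2$. $\blacksquare$

**Proof of Theorem 1.** (a) By (7), inequality (8) holds whenever $V$ lies in the range of the objective. For $D=0$, it gives $\dot V\le-\alpha(V)$, where

$$\alpha(V)=\min_{f,\ k\le n_f}\frac{G_{f,k}\big(V/(n_fH)\big)}{2H\theta_{f,k}}$$

is of class $\mathcal K_\infty$. This proves the claim for (G) and (L). Since the couplings are unbounded, for any $D$ we obtain $\dot V\le-1$ when $V$ is large enough. This proves the claim for (U).

(b) Fix $f$, and put $H_0=100n_f$, $L=H/H_0\ge1$ and $M=L^2$. Suppose that the gains are not $M$-graded. Then, for some fixed $k$,

$$G_{k+1}(\xi)<G_k^{[M]}(\xi)$$

at one amplitude in case (G), at arbitrarily small amplitudes in case (L), and at arbitrarily large amplitudes in case (U).

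Define $\widetilde G_k=G_k^{[L]}$, $\widetilde G_{k+1}=G_{k+1}^{[1/L]}$, and $\widetilde G_i=G_i$ otherwise. Then $\mathcal S_{H_0}(\widetilde G_i)\subset\mathcal S_H(G_i)$ for all $i$, and

$$\widetilde G_{k+1}(L\xi)=\frac{G_{k+1}(\xi)}L<LG_k(L^2\xi)=\widetilde G_k(L\xi).$$

Apply Lemma 2 to the $\widetilde G_i$ at amplitude $L\xi$, with $e=0$.

Take $D=0$ and start all other followers with zero error. Since the graph is acyclic, the followers upstream of $f$ can remain at rest. Then $e_f=0$, and (6) reduces to (3) for follower $f$. Give this follower the solution from Lemma 2, and complete it to a network solution using nominal couplings elsewhere.

This solution starts with $\|z\|\le B$. It either escapes in finite time or has $\limsup\|z\|\ge B/2$, which contradicts (G). It contradicts (L) because $B\to0$ as $\xi\to0$, and (U) because $B\ge\xi$.

(c) Normalize using the gains at the origin. By continuity, $u_f$ differs from the corresponding constant-gain law by $o(\|z\|)$. Follower $f$ therefore obeys (3) with a continuous $e(z)=o(\|z\|)$. This satisfies the hypothesis of Lemma 2 for small $B$, and the proof of (b) applies. $\blacksquare$

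**Proof of Theorem 2.** Suppose that the $\kappa_k$ satisfy (9) with $M^2$ in place of $M$. Then the gains $\varsigma_k=M\kappa_k$ are $M$-graded, since

$$F_{k+1}(\varsigma_{k+1}\xi)=F_{k+1}(\kappa_{k+1}M\xi)\ge M^2\kappa_kF_k(M\xi)=M\varsigma_kF_k(M\xi).$$

Theorem 1(a) gives solvability.

Conversely, suppose that (9) cannot be met for some $f$ and $M$, and take $H=100n_f\sqrt M$. By Theorem 1(b), gains achieving the objective on an acyclic graph would be $M$-graded for follower $f$. They would then satisfy (9), a contradiction. $\blacksquare$

**Proof of Theorem 3.** Fix a follower. Note that $F^{-1}$ is doubling on a range if and only if $F(K\xi)\ge2F(\xi)$ on that range for some $K$.

(a) We use Theorem 2. For $n=1$, condition (9) is empty. For $n=2$, take $\kappa_2=1$ and $\kappa_1=1/M$.

If $F$ is doubling, then for each $\kappa>0$ there is $c>0$ with $F(\kappa\xi)\ge cF(\xi)$ on the range. Take $\kappa_n=1$ and choose $\kappa_{n-1},\dots,\kappa_1$ successively small. If $F^{-1}$ is doubling, then for each $m$ we have $F(K^m\xi)\ge2^mF(\xi)$ on the range. Take $\kappa_1=1$ and choose $\kappa_2,\dots,\kappa_n$ successively large. In both cases (9) holds.

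Conversely, let $n\ge3$ and let (9) hold with $M=4$. If $\kappa_2\le1/2$, the inequality for $k=1$ gives $F(\xi/2)\ge4\kappa_1F(\xi)$, so $F$ is doubling. If $\kappa_2>1/2$, the inequality for $k=2$ gives $F(\kappa_3\xi)\ge2F(\xi)$, so $F^{-1}$ is doubling. Lemma 1 gives the statement on separability.

(b) We first show, for arbitrary couplings, that the accuracy is tunable under the following condition:

$$
\text{for all }f,\ k<n_f,\ M,\text{ there is }\kappa\text{ with }F_{f,k+1}(\kappa\xi)\ge MF_{f,k}(\xi)\text{ for large }\xi. \tag{15}
$$

Since $F_{f,k+1}$ is unbounded, enlarging $\kappa$ extends this inequality to all $\xi$ above any prescribed positive number.

Put $V_0=\varepsilon/\max_f\rho_f$ and $\xi_f=V_0/(n_fH)$. Both $D_{f,k}$ and $G_{f,k-1}$ depend only on $\varsigma_{f,1},\dots,\varsigma_{f,k-1}$. We can therefore choose the gains successively large so that $G_{f,k}(\xi_f)>2HD_{f,k}$ and so that (7) holds with $M=M_f$ for all $\xi\ge\xi_f$.

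Theorem 1(a) gives (U). By (8), $\dot V$ is bounded above by a negative constant whenever $V\ge V_0$. Hence, eventually, $|y_f-y_r|\le\rho_fV_0\le\varepsilon$. For a common coupling, (15) holds when $F^{-1}$ is doubling for large $\xi$, which proves sufficiency.

For necessity, let $n\ge2$ and let every follower hear only the leader. Take $H=100n$, $D=F(2)$ and $\varepsilon=1$. Consider a leader at rest, nominal couplings, $\varphi_1=F(2)$, and no other drift. The follower then has the equilibrium

$$y-y_r=2/\varsigma_1,\qquad x_2=-2,\qquad x_k=0\quad(k\ge3).$$

The accuracy requirement forces $\varsigma_1\ge2$. Theorem 1(b) now gives $F(\varsigma_2\xi)\ge\varsigma_1F(\xi)\ge2F(\xi)$ for large $\xi$. $\blacksquare$

**Proof of Theorem 4.** Condition (9) reads

$$\kappa_{k+1}^{r_{k+1}}\,\xi^{\,r_{k+1}-r_k}\ge M\kappa_k.$$

For small $\xi$ this requires $r_{k+1}\le r_k$, and for large $\xi$ it requires $r_{k+1}\ge r_k$. Under the respective ordering, it is met by choosing the $\kappa_k$ successively large. Theorem 2 gives the three equivalences. Non-decreasing powers satisfy (15), which gives tunable accuracy.

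It remains to obtain two-valued coefficients. Let $z(\cdot)$ be the solution of Lemma 2 used in the proof of Theorem 1(b). Its velocity lies in the convex hull of the $2^n$ polynomial vector fields corresponding to $h_k\in\{H^{-(r_k+1)},H^{r_k+1}\}$. By the classical relaxation theorem, on a compact time interval such a solution is a uniform limit of solutions with the same initial point and piecewise constant switching among these fields. We pass to infinite time by the backward argument of Ingalls, Sontag and Wang [13].

Set $\delta_0=B/4$. Given $\delta_m$, apply the relaxation theorem in reverse time on $[m,m+1]$. This yields a piecewise constant signal whose solution ending at $z(m+1)$ stays within $\delta_m/2$ of $z$. By continuous dependence, there is $\delta_{m+1}\in(0,\delta_m]$ such that, for this signal, all solutions ending in the closed $\delta_{m+1}$-ball about $z(m+1)$ stay within $\delta_m$ of $z$ on that interval.

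Concatenate the signals. The preimages of these balls at time zero are nested nonempty compact sets. A point in their intersection generates a solution that stays within $B/4$ of $z$ for all time. This solution has norm at most $5B/4$ and upper limit at least $B/4$, so it yields the same contradictions as in Theorem 1(b). $\blacksquare$
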